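\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp threshold and a resolution limit\\ for partitioning random line graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lubberts, Athreya, Park and Priebe showed that the line graph of a stochastic blockmodel has block structure, and that projecting onto the edge partition induced by the communities gives consistent estimates of edge latent positions. We ask whether this structure can be found by optimizing over partitions of the line graph itself. We consider independent-edge graphs with a common expected degree $d\gg\log n$, and a fixed number $K$ of edge clusters of unrestricted sizes. The criterion is the normalized cut, or $K$-means on the untruncated spectral embedding. If the edge probabilities differ by at most a fixed factor less than $2$, then every optimal partition puts all but a vanishing fraction of the edges in one cluster. The constant $2$ is sharp. For a fixed number $k$ of equal communities, with within- and between-community probabilities in a fixed ratio $p/q>2$, the optimal two-way cut asymptotically separates the edges meeting one community from the rest. If in addition $p/q$ is not an even integer and $k$ is large enough, then an optimal partition isolates exactly $\min\{K-1,\lfloor p/(2q)\rfloor\}$ communities and merges the others, up to a fraction $O(k^{-2})$ of the edges. This last statement also holds for the least-squares block-constant fit to the line graph. The threshold comes from an explicit flow that is a quadratic polynomial in the edge probabilities.
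\end{abstract}

\section{Introduction}
\label{S:intro}

In many networks, the objects one wants to classify are the edges. A tie between two people may be professional or familial, and a connection between two neurons may carry measurements of its own. The line graph $L(G)$, whose vertices are the edges of $G$, offers a direct way to treat such problems: a method for clustering vertices, applied to $L(G)$, becomes a method for clustering edges. This proposal of Evans and Lambiotte \cite{EL}, together with the work of Ahn, Bagrow and Lehmann \cite{ABL}, underlies the literature on link communities.

Lubberts, Athreya, Park and Priebe \cite{LAPP} give the approach a statistical foundation. In a stochastic blockmodel with $k$ communities, the edges fall into $\binom{k+1}{2}$ classes according to the communities of their endpoints. They show that the indicators of these classes span an invariant subspace of the mean adjacency matrix of the line graph. They then prove that, if $\hat Q$ is the matrix of normalized indicators, the leading left singular vectors of $A(L(G))\hat Q$ consistently estimate the edge latent positions. Their theorem takes the partition as known, and their simulations also estimate it from the adjacency matrix of $G$. They argue that a projection is needed because the line graph has many large eigenvalues that reflect only its incidence structure.

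Here we determine how far this block structure goes. In an ordinary assortative blockmodel with equal communities and a strong signal, the planted partition is essentially the best one, so it can be found by optimization. If the line graph behaved in the same way, we could dispense with the vertex labels and choose $\hat Q$ to maximize $\tr(\hat Q^TA(L(G))\hat Q)$ over edge partitions. When the expected degrees are equal, this is asymptotically the same as minimizing the normalized cut \cite{SM} of the line graph. It is also asymptotically the same as solving $K$-means on the spectral embedding that keeps every positive eigenvalue.

We show that this strengthening of \cite{LAPP} fails, and we find where it fails. Throughout, the vertices have a common expected degree $d\gg\log n$, the number $K$ of edge clusters is fixed, and their sizes are unrestricted. If the edge probabilities lie within a fixed factor less than $2$ of one another, every optimal partition is degenerate: one cluster holds almost every edge. No low-rank assumption is needed for this. In the planted partition model, with $k$ equal communities and probabilities $p>q$ in a fixed ratio, the degeneracy ends exactly at $p/q=2$, for every fixed $k$. Passing the threshold does not reveal all the communities. For large $k$ they appear one at a time, at $p/q=2,4,6,\ldots$, until the $K$ clusters are used up. By contrast, the same criterion applied to $G$ with $k$ clusters recovers all the communities for every fixed $p/q>1$. Our results are lower bounds for these partitioning criteria, and not for arbitrary algorithms; see Remark~\ref{rmk:scope}.

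The closest earlier mathematics concerns the line graph of the complete graph. Ahlswede and Katona \cite{AK} determined the largest number of adjacent pairs in a set of edges of given size, which solves the two-way cut problem in $L(K_n)$. Filmus \cite{Fil} and Khot, Minzer, Moshkovitz and Safra \cite{KMMS} describe the poorly expanding sets of Johnson graphs, a family that includes $L(K_n)$. These results explain the special role of stars, the sets of edges at a single vertex. They do not treat unequal edge probabilities, which is where communities compete with stars.

On the applied side, Evans and Lambiotte \cite{EL} observed that partitions of the line graph tend to center on vertices of high degree, and introduced weights to correct this. The degeneracy we find occurs with equal expected degrees and persists under their weights. Resolution limits are known for modularity \cite{FB} and, in the opposite direction, for the partition density of link communities \cite{LZLBA}. We know of no earlier determination of the optimal cuts of a blockmodel line graph.

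We bound cuts by routing flows, a classical method \cite{Sin,LR}, and we use the fact that threshold graphs maximize linear functions of the degree sequence \cite{PS}. The new ingredients are flows that lose no constant factor, and an analysis of how star-like clusters compete for the edges between them.

\subsection{Structure and overview}

Section~\ref{S:general} treats general edge probabilities. It contains an isoperimetric inequality for line graphs of weighted graphs (Proposition~\ref{prop:flow}) and the degeneracy theorem (Theorem~\ref{thm:two}). It also gives a bound in terms of the second singular value that needs no assumption on the ratio of the probabilities (Theorem~\ref{thm:giant}). Section~\ref{S:sbm} finds the optimal two-way cut of the planted partition model above the threshold (Theorem~\ref{thm:cut}). Section~\ref{S:count} counts the communities that an optimal partition isolates (Theorem~\ref{thm:stair}) and extends the count to least squares (Corollary~\ref{cor:ls}). We end with open questions. All proofs are in the supplement that follows the references.

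\subsection{Notation}

Let $G=([n],E)$ have $m$ edges and adjacency matrix $A(G)$. Two edges of $G$ are adjacent in $L(G)$ when they share a vertex. If $B$ is the $n\times m$ incidence matrix, then $A(L(G))=B^TB-2I$, and $BB^T$ is the sum of $A(G)$ and the diagonal matrix of degrees. We write $J$ for the matrix of ones and $\|\cdot\|$ for the operator norm of a matrix.

\begin{definition}
A \emph{regular model} is a symmetric matrix $P\in[0,1]^{n\times n}$ whose row sums all equal $d$, where $d/\log n\to\infty$. The graph $G$ contains each pair $\{i,j\}$, $i\ne j$, independently with probability $P_{ij}$. We put
$$\eps=\sqrt{\log n/d},\qquad \lambda=\|P/d-J/n\|,\qquad \rho=\max_{i,j}P_{ij}\big/\min_{i,j}P_{ij}.$$
\end{definition}

The diagonal of $P$ plays no part in sampling. Any independent-edge model with equal expected degrees $\gg\log n$ has this form, with a constant diagonal that leaves $\rho$ unchanged.

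\begin{definition}
In the \emph{planted partition model}, $[n]$ is divided into $k\ge2$ communities $C_1,\ldots,C_k$ of size $n/k$. We have $P_{ij}=p$ within a community and $P_{ij}=q<p$ between communities. The numbers $k$ and $\rho=p/q$ are fixed, and $np/\log n\to\infty$. Here $\lambda=(\rho-1)/(\rho+k-1)$. We write $M_a$ for the set of edges of $G$ with at least one endpoint in $C_a$.
\end{definition}

\begin{definition}
A \emph{$K$-partition} is a partition of $E$ into nonempty clusters $E_1,\ldots,E_K$. Let $\hat Q$ be the $m\times K$ matrix with columns $\one_{E_c}/\sqrt{|E_c|}$. The \emph{score} of the partition is
$$T=\frac{1}{2d}\tr\big(\hat Q^TA(L(G))\hat Q\big).$$
Let $T_K^*$ be the largest score of a $K$-partition. A $K$-partition is \emph{$\delta$-optimal} if $T\ge T_K^*-\delta$.
\end{definition}

The number $K$ is fixed as $n\to\infty$. The constant in $O(\eps)$ may depend on $K$, and in the planted partition model also on $k$ and $\rho$. By the scalar and matrix Bernstein inequalities \cite{Tropp}, with probability tending to one,
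\begin{equation}\label{eq:good}
\|A(G)-P\|+\max_i|\deg(i)-d|=O(\eps d).
\end{equation}
Unless stated otherwise, every assertion about $G$ holds on this event for all large $n$, simultaneously for all partitions and all $\delta\ge0$.

\section{Partitions of random line graphs}
\label{S:general}

\subsection{The score of an edge partition}

Cut objectives and $K$-means objectives are both trace maximization problems \cite{DGK}. In our setting this takes the following form.

\begin{lemma}\label{lem:criteria}
In a regular model, a $K$-partition is $O(\eps)$-optimal if it minimizes any one of the following:
\begin{enumerate}
\item[(a)] the normalized cut $\sum_c\mathrm{cut}(E_c)/\mathrm{vol}(E_c)$ of $L(G)$, either unweighted or with weight $1/(\deg(i)-1)$ on each pair of edges meeting at $i$, as in \cite{EL};
\item[(b)] the $K$-means cost of the rows of a matrix $X$ such that $XX^T$ is the positive semidefinite part of $A(L(G))$;
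\item[(c)] when $K=2$, the Frobenius distance from $A(L(G))$ to the matrices that are constant on each block $E_c\times E_{c'}$.
\end{enumerate}
Both normalized cuts in (a) equal $K-T+O(\eps)$.
\end{lemma}

The edges at one vertex form a clique in $L(G)$, and each of them has about half of its neighbors in that clique. A star therefore adds about $1/2$ to the score while using almost no edges.

\begin{lemma}\label{lem:stars}
In a regular model, $T_K^*\ge T_j^*+(K-j)/2-O(\eps)$ for $1\le j\le K$. In particular, $T_K^*\ge(K+1)/2-O(\eps)$.
\end{lemma}

So $(K+1)/2$ is the score of a partition that carries no information. The question is when any partition can exceed it.

\subsection{An isoperimetric inequality}

We state the main inequality for weighted graphs. Integrals denote averages over $[n]$, so that $\int f=n^{-1}\sum_xf(x)$.

\begin{definition}
A \emph{regular kernel} is a symmetric function $W:[n]^2\to[0,\infty)$ with $\int W(x,y)\,dy=1$ for every $x$. A \emph{cluster} of $W$ is a symmetric function $H$ with $0\le H\le W$. Its \emph{degree function} is $f(x)=\int H(x,y)\,dy$, its \emph{mass} is $h=\int f$, and its \emph{excess} is
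$$\Phi(H)=h(1-h)-2\int f(1-f).$$
\end{definition}

The term $\int f(1-f)$ counts adjacent pairs of edges of which exactly one is in $H$. The excess is positive precisely when the cut defined by $H$ is sparser than the cut around a star.

\begin{prop}\label{prop:flow}
Let $W$ be a positive regular kernel with $\rho=\max W/\min W\le2$. Then every cluster of $W$ satisfies
$$\Phi(H)\le-\frac{2-\rho}{64}\,h^2(1-h)^2.$$
\end{prop}

\begin{rmk}
Write $W_{xy}=W(x,y)$. The proof sends flow from the edge $yx$ to the edge $uv$ through the edge $xu$, in proportion to
\begin{equation}\label{eq:flow}
F(y,x,u,v)=(W_{xy}-W_{yu})(W_{uv}-W_{xv})+W_{xu}(W_{xy}+W_{uv}-W_{yv}).
\end{equation}
For every regular kernel, this signed flow meets each demand exactly and loads all adjacent pairs of edges in proportion to their weights. It is nonnegative when $\rho\le2$. The constant $2$ enters through the triangle inequality $W_{yv}\le W_{xy}+W_{uv}$.
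\hfill$\square$
\end{rmk}

\subsection{Degeneracy of optimal partitions}

For a $K$-partition, let $\xi=1-\max_c|E_c|/m$ be the fraction of the edges that lie outside the largest cluster.

\begin{theorem}\label{thm:two}
In a regular model with $\rho\le2$, we have $T_K^*=(K+1)/2+O(\eps)$. If $\rho<2$, then every $\delta$-optimal $K$-partition satisfies
$$\xi\le\frac{1024\,\delta+O(\eps)}{2-\rho}.$$
\end{theorem}

For example, take two communities with $p=0.5$ and $q=0.3$. The communities are easy to recover from $G$. Yet the minimum normalized cut of the line graph leaves all but a fraction $O(\sqrt{\log n/n})$ of the edges in one cluster.

Without a bound on $\rho$, a small second singular value still forces one cluster to be very large.

\begin{theorem}\label{thm:giant}
There is an absolute constant $C_0$ such that, in any regular model, every $\delta$-optimal $K$-partition satisfies
$$\xi\le C_0(\lambda+\delta)+O(\eps).$$
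\end{theorem}

The constant $C_0$ does not depend on $K$, so allowing more clusters does not help. In the planted partition model, the theorem says that $p/q$ must be of order $k$ before a constant fraction of the edges can leave the largest cluster. Theorem~\ref{thm:stair} shows that the order $\lambda$ is attained.

\section{Stochastic blockmodel line graphs}
\label{S:sbm}

We now show that the constant $2$ cannot be increased, for any number of communities and any $K\ge2$.

\begin{theorem}\label{thm:cut}
Consider the planted partition model with $\rho>2$, and put $N=2k+\rho-2$.
\begin{enumerate}
\item[(a)] We have $T_2^*=2-k/N+O(\eps)$. In every $\delta$-optimal $2$-partition, one cluster differs from some $M_a$ in at most $Cm\sqrt{\delta+\eps}$ edges, where $C$ depends only on $k$ and $\rho$.
\item[(b)] For $K\ge2$, every $\delta$-optimal $K$-partition satisfies
$$(\rho-1)\,\xi\ge\frac{\rho-2}{2N}-\delta-O(\eps).$$
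\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:two}, this shows that for every fixed $p/q>1$ the minimum two-way normalized cut of the line graph converges in probability to
$$\min\left\{\frac12,\ \frac{k}{2k+p/q-2}\right\}.$$
For $k=2$ and $p>2q$, the optimal cut identifies both communities. It is coarser than the \emph{induced partition} of \cite{LAPP}, which has one cluster for each unordered pair of communities, equal or distinct. That partition is never optimal in this model.

\begin{prop}\label{prop:induced}
In the planted partition model, let $K=\binom{k+1}{2}$. The score of the induced partition is
$$k-\frac{k(k-1)}{2(\rho+k-1)}+O(\eps),$$
whereas $T_K^*\ge k-O(\eps)$. If $k\ge12$, then with probability tending to one, some partition with the same cluster sizes as the induced partition has score greater than $k$.
\end{prop}

\begin{rmk}\label{rmk:scope}
These failures are not caused by a lack of information. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on communities and have mean zero. For a partition of the \emph{vertices} into $k$ parts, with normalized indicator matrix $Z$, (\ref{eq:good}) gives
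$$\tr(Z^TA(G)Z)/d=1+\lambda\|\Pi Z\|_F^2+O(\eps).$$
The column space of a maximizer therefore converges to that of the community indicators, for every fixed $\rho>1$. Likewise $\|BB^T-dI-P\|=O(\eps d)$, so by the Davis--Kahan theorem the $k$ leading eigenvectors of $A(L(G))$ are asymptotically constant on the induced classes in this model. Thus for $1<\rho<2$ the spectral relaxation of the partitioning problem finds the communities, while its exact solution is degenerate.
\hfill$\square$
\end{rmk}

\section{Counting the recovered communities}
\label{S:count}

When $k$ is large we can solve the problem for every $K$, including the natural choices $K=k$ and $K=\binom{k+1}{2}$.

\begin{theorem}\label{thm:stair}
Let $\rho>2$ not be an even integer. There are constants $k_0$ and $C$, depending only on $\rho$, such that the following holds in the planted partition model with $k\ge k_0$. Let $K\ge2$ and
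$$r=\min\{K-1,\lfloor\rho/2\rfloor\}.$$
Then
$$\left|T_K^*-\frac{K+1}{2}-\frac{r(\rho-r-1)}{4k}\right|\le\frac{C}{k^2}.$$
For every $\delta$-optimal $K$-partition with $\delta\le k^{-3/2}$, there are distinct indices $a_1,\ldots,a_r$ and a numbering of the clusters such that
$$\sum_{j=1}^r|E_j\,\triangle\,M_{a_j}|+\sum_{j=r+1}^{K-1}|E_j|\le C(\delta+k^{-2})\,m.$$
\end{theorem}

Each set $M_a$ has about $2m/k$ edges, so the error is small compared with a single community. The partition finds $r$ communities, spends $K-1-r$ clusters on negligible sets, and puts the remaining $k-r$ communities in one cluster. For instance, if $p=5q$ and $k$ is large, it finds exactly two communities for every $K\ge3$.

\begin{rmk}
The count has a simple source. Replacing a star by all the edges meeting one community raises the score by about $(\rho-2)/(4k)$. Two such clusters both need the edges between their communities, and the one that goes without loses about $2/(4k)$. The net gain from the $j$th community is therefore about $(\rho-2j)/(4k)$. The proof shows that no other arrangement does better.
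\hfill$\square$
\end{rmk}

The same limit applies when a blockmodel is fitted to the line graph by least squares.

\begin{cor}\label{cor:ls}
In the setting of Theorem~\ref{thm:stair}, with $k_0$ and $C$ increased if necessary, choose a $K$-partition and a matrix constant on its blocks so as to minimize the Frobenius distance to $A(L(G))$. Then this partition is $Ck^{-2}$-optimal, and so has the structure described in that theorem.
\end{cor}

\section{Discussion}

The induced partition gives a block decomposition of a blockmodel line graph \cite{LAPP}, but it is not the decomposition that the criteria studied here select. The stars of $G$ set a baseline that a community must beat, and beating it takes a factor of two in the edge probabilities. This supports the choice made in \cite{LAPP} to build the projection from a clustering of the vertices.

Several questions remain. The flow (\ref{eq:flow}) uses equal expected degrees, and we do not know whether the degeneracy for $\rho<2$ holds without that assumption. Theorem~\ref{thm:stair} requires $k$ to be large in terms of $\rho$; for small $k$ and $\rho>2$ we have solved only the case $K=2$. Our results do not cover modularity or likelihood criteria. Finally, Proposition~\ref{prop:induced} shows that prescribing the cluster sizes does not restore the induced partition when $k\ge12$, but it does not identify the constrained optimum.

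\begin{thebibliography}{99}

\bibitem{AK} R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.} 32 (1978), 97--120.

\bibitem{ABL} Y.-Y. Ahn, J. P. Bagrow and S. Lehmann. Link communities reveal multiscale complexity in networks. \emph{Nature} 466 (2010), 761--764.

\bibitem{DGK} I. S. Dhillon, Y. Guan and B. Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29 (2007), 1944--1957.

\bibitem{EL} T. S. Evans and R. Lambiotte. Line graphs, link partitions, and overlapping communities. \emph{Phys. Rev. E} 80 (2009), 016105.

\bibitem{Fil} Y. Filmus. Friedgut--Kalai--Naor theorem for slices of the Boolean cube. \emph{Chicago J. Theoret. Comput. Sci.} (2016).

\bibitem{FB} S. Fortunato and M. Barth\'elemy. Resolution limit in community detection. \emph{Proc. Natl. Acad. Sci. USA} 104 (2007), 36--41.

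\bibitem{KMMS} S. Khot, D. Minzer, D. Moshkovitz and M. Safra. Small set expansion in the Johnson graph. \emph{Electronic Colloquium on Computational Complexity}, TR18-078 (2018).

\bibitem{LZLBA} J. Lee, Z.-Y. Zhang, J. Lee, B. R. Brooks and Y.-Y. Ahn. Link community detection through global optimization and the inverse resolution limit of partition density. arXiv:1601.05100.

\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46 (1999), 787--832.

\bibitem{LAPP} Z. Lubberts, A. Athreya, Y. Park and C. E. Priebe. Random line graphs and edge-attributed network inference. arXiv:2103.14726.

\bibitem{PS} U. N. Peled and M. K. Srinivasan. The polytope of degree sequences. \emph{Linear Algebra Appl.} 114/115 (1989), 349--377.

\bibitem{SM} J. Shi and J. Malik. Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22 (2000), 888--905.

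\bibitem{Sin} A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combin. Probab. Comput.} 1 (1992), 351--370.

\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.

\end{thebibliography}

\newpage
\appendix
\section{Supplement: proofs}

We write $\mu(S)=|S|/n$ and $H(S,S')=\iint_{S\times S'}H$. Inner products and norms of functions are those of $L^2(\mu)$. Kernels act on this space by $(Wg)(x)=\int W(x,y)g(y)\,dy$, and $\|W\|$ is the operator norm. The constant kernel is denoted by $1$.

A \emph{clustering} of a regular kernel $W$ is a decomposition $W=H_1+\cdots+H_j$ into clusters of positive mass. Define the \emph{gain} of a cluster and of a clustering by
$$\gamma(H)=\frac{\Phi(H)}{2h}=\frac{\|f\|^2}{h}-\frac{1+h}{2},\qquad
\Gamma=\sum_c\gamma(H_c)=\sum_c\frac{\|f_c\|^2}{h_c}-\frac{j+1}{2}.$$
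Clearly $\Phi(W-H)=\Phi(H)$. Since $0\le f\le1$,
$$2\|f\|^2=\iint H(x,y)(f(x)+f(y))\le\iint H(x,y)(1+f(x)f(y))\le h+\ip{f}{Wf},$$
and hence
\begin{equation}\label{eq:spec}
\Phi(H)\le\ip{f}{(W-1)f}.
\end{equation}

\subsection{From graphs to kernels}

Let $\deg_c(i)$ be the number of edges of $E_c$ at $i$. From $A(L(G))=B^TB-2I$ we get
\begin{equation}\label{eq:score}
T=\frac1{2d}\sum_c\left(\frac{\sum_i\deg_c(i)^2}{|E_c|}-2\right).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
By (\ref{eq:good}), $T_1^*=1+O(\eps)$. It suffices to pass from $j$ clusters to $j+1$. Take an optimal $j$-partition, choose a vertex uniformly at random, and move all its edges to a new cluster. The new cluster contributes $1/2+O(\eps)$ to (\ref{eq:score}).

Each edge moves with probability $2/n$. The sum $\sum_i\deg_c(i)^2$ counts triples consisting of a vertex and two edges of $E_c$ at that vertex, so its expected relative loss is at most $4/n$. By Markov's inequality, some choice of vertex makes all $j$ relative losses at most $8j/n$. The old clusters then remain nonempty. Their sizes do not increase, so their contributions fall by $O(1/n)$ at most.
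\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criteria}]
Every vertex of $L(G)$ has degree $2d(1+O(\eps))$. Hence $\mathrm{vol}(E_c)=2d|E_c|(1+O(\eps))$, and the normalized cut is
$$K-\sum_c\frac{\one_{E_c}^TA(L(G))\one_{E_c}}{\mathrm{vol}(E_c)}=K-T+O(\eps).$$
The weights in (a) all equal $(1+O(\eps))/d$, so they change this by $O(\eps)$.

The cost in (b) is $\tr(XX^T)-\tr(\hat Q^TXX^T\hat Q)$. No eigenvalue of $A(L(G))$ is below $-2$, so $\|XX^T-A(L(G))\|\le2$. This proves (b).

For any $K$, let $R_1\ge\cdots\ge R_K$ be the eigenvalues of $\hat Q^TA(L(G))\hat Q/(2d)$. The constant vector is in the range of $\hat Q$, so
\begin{equation}\label{eq:R}
R_1=1+O(\eps),\qquad R_K\ge-1/d.
\end{equation}
The squared distance to the block-constant matrices is $\|A(L(G))\|_F^2-4d^2\sum_jR_j^2$. When $K=2$, we have $\sum_jR_j^2=1+(T-1)^2+O(\eps)$ and $T-1\ge-O(\eps)$. Since $T_2^*-1\ge1/2-O(\eps)$, part (c) follows.
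\end{proof}

Let $d_{\max}$ be the largest degree of $G$, and define
$$W_P=\frac ndP,\qquad W_G=\frac n{d_{\max}}\Big(A(G)+\mathrm{diag}(d_{\max}-\deg(i))\Big).$$
Both are regular kernels, and $\|W_G-W_P\|=O(\eps)$ by (\ref{eq:good}).

Given a $j$-partition with $j\le K$, let $H_c$ be $n/d_{\max}$ times the adjacency matrix of $E_c$. Then $\|f_c\|^2/h_c=\sum_i\deg_c(i)^2/(2d_{\max}|E_c|)$. Add the diagonal of $W_G$ to any one cluster that has at least $m/K$ edges. This changes the degree function of that cluster by $O(\eps)$ pointwise. The result is a clustering of $W_G$, and by (\ref{eq:score}),
\begin{equation}\label{eq:dictionary}
h_c=|E_c|/m+O(\eps),\qquad T=\frac{j+1}2+\Gamma+O(\eps).
\end{equation}
Put $\Gamma_j^*=T_j^*-(j+1)/2$. Lemma~\ref{lem:stars} says that
\begin{equation}\label{eq:mono}
\Gamma_K^*\ge\Gamma_j^*-O(\eps)\quad(j\le K),\qquad\Gamma_K^*\ge-O(\eps).
\end{equation}
A $\delta$-optimal $K$-partition has $\Gamma\ge\Gamma_K^*-\delta-O(\eps)$.

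\subsection{The threshold at two}

For $s,t\in[0,1]$, let $\Delta(s,t)=s(1-t)+t(1-s)$. Expanding both sides shows that
\begin{equation}\label{eq:triangle}
\Delta(s,t)+\Delta(t,s')-\Delta(s,s')=2\big[s(1-t)s'+(1-s)t(1-s')\big]\ge0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The function $F$ in (\ref{eq:flow}) has four properties.

First, it is invariant under reversal: $F(y,x,u,v)=F(v,u,x,y)$.

Second, regularity gives $\int F(y,x,u,v)\,dv=W_{xy}W_{xu}$.

Third, its average over the swaps $x\leftrightarrow y$ and $u\leftrightarrow v$ is $W_{xy}W_{uv}$. To see this, write
$$F=W_{xy}W_{uv}+W_{xy}(W_{xu}-W_{xv})+W_{uv}(W_{xu}-W_{yu})+(W_{yu}W_{xv}-W_{xu}W_{yv}).$$
Each of the last three terms changes sign under one of the swaps.

Fourth, $F\ge(2-\rho)w^2$, where $w=\min W\le1$. The second term of (\ref{eq:flow}) is at least $w(W_{xy}-w)+(2-\rho)w^2$, which suffices if the first term is nonnegative. Otherwise we may assume, by reversal, that $W_{xy}>W_{yu}$ and $W_{uv}<W_{xv}$. The first term is then at least $-(W_{xy}-w)(\rho-1)w\ge-w(W_{xy}-w)$, and the bound follows again.

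Let $\chi=H/W$, and put
$$\Theta(y,x,u,v)=\chi_{xy}(1-\chi_{xu})\chi_{uv}+(1-\chi_{xy})\chi_{xu}(1-\chi_{uv}).$$
Integrate over all four variables. The first three properties give
$$\int F\,\Delta(\chi_{xy},\chi_{xu})=\int F\,\Delta(\chi_{xu},\chi_{uv})=2\int f(1-f),\qquad
\int F\,\Delta(\chi_{xy},\chi_{uv})=2h(1-h).$$
By (\ref{eq:triangle}) and the fourth property,
\begin{equation}\label{eq:identity}
-\Phi(H)=\int F\,\Theta\ge(2-\rho)w^2\int\Theta.
\end{equation}
Let $g(x)=\int\chi(x,y)\,dy$ and $t=\int g$. Then
$$\int\Theta=\iint\Big[(1-\chi_{xu})g(x)g(u)+\chi_{xu}(1-g(x))(1-g(u))\Big]\ge\Big(\int g(1-g)\Big)^2,$$
because both $g(x)g(u)$ and $(1-g(x))(1-g(u))$ are at least their product. Applying (\ref{eq:identity}) to the cluster $\chi$ of the constant kernel gives $\int g(1-g)\ge t(1-t)/2$. Finally, $t\ge h/(\rho w)$ and $1-t\ge(1-h)/(\rho w)$. Therefore
$$-\Phi(H)\ge\frac{2-\rho}{4\rho^4w^2}\,h^2(1-h)^2\ge\frac{2-\rho}{64}\,h^2(1-h)^2.\qedhere$$
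\end{proof}

The next lemma carries such inequalities to nearby kernels. Its error is proportional to $h$, so it applies even to a single star. For $\tau\in[0,1]$, let
$$\Phi_\tau(H)=\tau h(1-h)-2\int f(1-f)=2\|f\|^2-(2-\tau)h-\tau h^2.$$

\begin{lemma}\label{lem:compare}
Let $W,W'$ be regular kernels with $\|W-W'\|\le\eta$. For every cluster $H$ of $W$ there is a cluster $H'$ of $W'$, with degree function $f'$, such that
\begin{equation}\label{eq:compare}
\Phi_\tau(H)\le\Phi_\tau(H')-\|f-f'\|^2+14\eta h.
\end{equation}
If $\rho=\max W'/\min W'\le2$ and $h>0$, then
\begin{equation}\label{eq:gain}
\gamma(H)\le-\frac{2-\rho}{256}\,h(1-h)^2+7\eta.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=2-\tau+2\tau h\in[1,3]$ and $\phi=4f-b$. Let $H'$ equal $W'$ where $\phi(x)+\phi(y)>0$ and zero elsewhere, and let $h'$ be its mass. Expanding the quadratic,
$$\Phi_\tau(H')-\Phi_\tau(H)=\ip{\phi}{f'-f}+2\|f'-f\|^2-\tau(h'-h)^2\ge\ip{\phi}{f'-f}+\|f'-f\|^2.$$
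Let $S_t=\{\phi>t\}$, so that $(\phi(x)+\phi(y))_+=\int_{-\infty}^\infty\one_{S_t}(x)\one_{S_{-t}}(y)\,dt$. Since $\ip{\phi}{f}=\frac12\iint H(x,y)(\phi(x)+\phi(y))$,
$$\ip{\phi}{f-f'}\le\frac12\iint(W-W')(x,y)\,(\phi(x)+\phi(y))_+=\int_0^\infty\ip{\one_{S_t}}{(W-W')\one_{S_{-t}}}\,dt.$$
For $t>b$ we have $S_{-t}=[n]$, and the integrand vanishes by regularity. For $0\le t<b$, Markov's inequality gives $\mu(S_t)\le4h$ and $\mu(S_{-t})\le4h/(b-t)$. The integral is therefore at most $4\eta h\int_0^b(b-t)^{-1/2}dt\le14\eta h$. This proves (\ref{eq:compare}).

For (\ref{eq:gain}), take $\tau=1$ and apply Proposition~\ref{prop:flow} to $H'$. We have
$$h^2(1-h)^2\le2h'^2(1-h')^2+2(h-h')^2$$
and $|h-h'|\le\|f-f'\|$. Hence $\Phi(H)\le-(2-\rho)h^2(1-h)^2/128+14\eta h$. Divide by $2h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply (\ref{eq:gain}) with $W=W_G$ and $W'=W_P$, and sum over the clusters. Every cluster except one of largest mass has $h\le1/2$. Thus every $K$-partition satisfies
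$$\Gamma\le-\frac{2-\rho}{1024}\,\xi+O(\eps).$$
Both assertions follow from (\ref{eq:dictionary}) and (\ref{eq:mono}).
\end{proof}

\subsection{Star-like clusters}

In this subsection $W$ is a regular kernel, $U=W-1$, and $\kappa$ is a number with $\|U\|\le\kappa$. For a cluster $H$ of $W$, define its \emph{hub} $S=\{f>1/2\}$, and put
$$\alpha=\mu(S),\qquad\ell=\int_S(1-f),\qquad e=H(S^c,S^c).$$
Thus $\ell$ measures the edges at the hub that are missing from $H$, and $e$ measures the edges of $H$ that avoid the hub. We have $\alpha\le2h$ and
\begin{equation}\label{eq:mass}
h=2\int_Sf-H(S,S)+e=2\alpha-2\ell-H(S,S)+e.
\end{equation}

\begin{lemma}\label{lem:hub}
If $10h+\kappa\le1/8$, then
$$\Phi(H)\le3\alpha^2-h^2+\ip{\one_S}{U\one_S}+18\|U\one_S\|^2-2\int_Sf(1-f)-\frac e4.$$
\end{lemma}

\begin{proof}
Write $f^2=f-f(1-f)$ on $S$ and use (\ref{eq:mass}). This gives
\begin{equation}\label{eq:split}
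\Phi(H)=H(S,S)-e-2\int_Sf(1-f)+2\int_{S^c}f^2-h^2.
\end{equation}
Here $H(S,S)\le W(S,S)=\alpha^2+\ip{\one_S}{U\one_S}$. On $S^c$ write $f=f_0+f_1$, with $f_0=H\one_{S^c}$ and $f_1=H\one_S$, and extend both functions by zero to $S$. Then $f_0\le1/2$ and $\int f_0=e\le h$, so $\|f_0\|^2\le e/2$. For $s,t\le1/2$ we have $s+t\le1/2+2st$. Hence
$$2\|f_0\|^2=\iint_{S^c\times S^c}H(x,y)(f_0(x)+f_0(y))\le\frac e2+2\ip{f_0}{Wf_0}\le e\Big(\frac12+2h+\kappa\Big).$$
Put $v=\|U\one_S\|$. We have $0\le f_1\le W\one_S=\alpha+U\one_S$, and $U\one_S$ has mean zero. So $2\|f_1\|^2\le2\alpha^2+2v^2$, and
$$4\ip{f_0}{f_1}\le4\alpha e+4v\sqrt{e/2}\le8he+\frac e8+16v^2.$$
Adding the three bounds gives $2\int_{S^c}f^2\le2\alpha^2+18v^2+3e/4$. Insert this in (\ref{eq:split}).
\end{proof}

Put $c_0=2^{-11}$. Call a cluster \emph{small} if $0<h\le1/2$, and \emph{star-like} if it is small and
$$\gamma(H)\ge-c_0h-2\kappa.$$
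For a clustering, let $h_*$ be the total mass of the star-like clusters and $\Gamma_*$ their total gain. Let $y$ be the total mass of the other small clusters.

\begin{lemma}\label{lem:starlike}
There is an absolute constant $\kappa_0>0$ such that the following hold for $\kappa\le\kappa_0$, with absolute implied constants.
\begin{enumerate}
\item[(a)] A star-like cluster has $0<\alpha=O(\kappa)$, $\ell+e=O(\kappa\alpha)$ and $h=2\alpha(1+O(\kappa))$.
\item[(b)] In any clustering, the hubs are disjoint, $h_*=O(\kappa)$ and $h_*<1/2$.
\item[(c)] In any clustering, $\Gamma\le\Gamma_*-c_0y/2+O(\kappa^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (\ref{eq:gain}) with $W'=1$, a small cluster has $\gamma(H)\le-2c_0h+7\kappa$. So a star-like cluster has $h\le9\kappa/c_0$, and Lemma~\ref{lem:hub} applies. We have $2\int_Sf(1-f)\ge\ell$ and $\Phi(H)\ge-2c_0h^2-4\kappa h$. The lemma therefore gives
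$$\ell+\frac e4\le3\alpha^2+\kappa\alpha+18\kappa^2\alpha+4\kappa h.$$
Now $\alpha\le2h=O(\kappa)$, and $h\le2\alpha+e$ by (\ref{eq:mass}). Absorbing $4\kappa e$ on the left yields $\ell+e=O(\kappa\alpha)$. Also $H(S,S)\le\alpha^2+\kappa\alpha=O(\kappa\alpha)$. So (\ref{eq:mass}) gives $h=2\alpha(1+O(\kappa))$, and in particular $\alpha>0$.

(b) The degree functions sum to one, so the hubs are disjoint. Let $S_*$ be the union of the hubs $S_c$ of the star-like clusters, and put $\alpha_*=\mu(S_*)$. For $c\ne c'$ we have $W\le(W-H_c)+(W-H_{c'})$. Integrating over $S_c\times S_{c'}$ and summing,
$$\alpha_*^2-\kappa\alpha_*\le W(S_*,S_*)\le\sum_cW(S_c,S_c)+2\sum_c\ell_c=O(\kappa\alpha_*).$$
Thus $\alpha_*=O(\kappa)$, and $h_*=O(\kappa)$ by (a).

(c) The small clusters that are not star-like contribute at most $-c_0y$. At most one cluster is not small. Its complement has mass $y+h_*$, so by (\ref{eq:spec}) applied to the complement, its gain is at most $\kappa(y+h_*)$. Take $\kappa_0\le c_0/2$.
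\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:giant}]
Apply Lemma~\ref{lem:starlike} to $W_G$, with $\kappa=\lambda+\|W_G-W_P\|$. We may assume $\kappa\le\kappa_0$, since otherwise the claim is trivial for large $C_0$.

Starting from a $\delta$-optimal partition, merge all the clusters that are not star-like. The merged cluster has mass $1-h_*>1/2$. Every cluster satisfies $\Phi(H)\ge-h$, because $\|f\|^2\ge h^2$. Applying this to the complement of the merged cluster shows that the merged cluster has gain at least $-h_*$. By (\ref{eq:dictionary}) and (\ref{eq:mono}),
$$\Gamma_K^*\ge\Gamma_*-h_*-O(\eps).$$
Compare this with Lemma~\ref{lem:starlike}(c) for the original partition. We obtain
$$c_0y/2\le\delta+h_*+O(\kappa^2)+O(\eps).$$
The theorem follows, since $\xi\le y+h_*+O(\eps)$ and $h_*=O(\kappa)$ with an absolute constant.
\end{proof}

\subsection{Two-way cuts in the planted partition model}

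Put $\omega=\rho+k-1$. The kernel $W_P$ equals $k\rho/\omega$ within communities and $k/\omega=1-\lambda$ between them. As an operator, $W_P-1=\lambda\Pi$, with $\Pi$ as in Remark~\ref{rmk:scope}. Since $\lambda k\le\rho-1$, every function $g$ satisfies
\begin{equation}\label{eq:Pi}
\lambda\|\Pi g\|^2\le(\rho-1)\sum_a\Big(\int_{C_a}g\Big)^2.
\end{equation}
For a cluster of $W_G$, put $z=\lambda\|\Pi f\|^2/h$. Use (\ref{eq:spec}), the bound $\|f\|^2\le h$, and (\ref{eq:Pi}) for both $f$ and $1-f$. These give
\begin{equation}\label{eq:z}
\gamma(H)\le z/2+O(\eps),\qquad z\le\lambda,\qquad z\le(\rho-1)\min\{h,1-h\}.
\end{equation}
If an edge cluster is a union of induced classes, its degree function is within $O(\eps)$ in $L^2(\mu)$ of that of the corresponding cluster of $W_P$. This follows from $\|W_G-W_P\|=O(\eps)$. We may therefore compute the gain of such a cluster in $W_P$, at a cost of $O(\eps)$.

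Let $W^a$ be the restriction of $W_P$ to the pairs with at least one endpoint in $C_a$. Let $\mathcal M$ consist of $0$, $W_P$, and the clusters $W^a$ and $W_P-W^a$ for $1\le a\le k$.

\begin{lemma}\label{lem:planted}
Let $\rho>2$, $N=2k+\rho-2$ and $\tau=2k/N$. Then $\Phi_\tau$ vanishes on $\mathcal M$. There is $c=c(k,\rho)>0$ such that every cluster $H$ of $W_P$ satisfies
$$\Phi_\tau(H)\le-c\min_{H_0\in\mathcal M}\iint|H-H_0|.$$
\end{lemma}

\begin{proof}
The degree function of $W^a$ is $1$ on $C_a$ and $1/\omega$ elsewhere. So $h=N/(k\omega)$ and $\int f(1-f)=(1-h)/\omega$, which gives $\Phi_\tau(W^a)=0$. The first claim follows, since $\Phi_\tau$ is invariant under complementation.

Let $\chi=H/W_P$, and let $t_{ab}$ be its average over $C_a\times C_b$. Let $D_{abc}=D_{cba}$ be the average of $\Delta(\chi_{xy},\chi_{yu})$ over $x\in C_a$, $y\in C_b$ and $u\in C_c$. With sums over ordered tuples of distinct labels, define
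$$X_1=\sum D_{aaa},\qquad X_2=\sum D_{aab},\qquad X_3=\sum D_{aba},\qquad X_4=\sum D_{abc}.$$
Put $w_{aa}=\rho$ and $w_{ab}=1$ for $a\ne b$. Then, with sums over all labels,
\begin{align}
2k\omega^2\int f(1-f)&=\sum_{a,b,c}w_{ab}w_{bc}D_{abc}=\rho^2X_1+2\rho X_2+X_3+X_4,\label{eq:capacity}\\
2k^2\omega^2h(1-h)&=\sum_{a,b,c,g}w_{ab}w_{cg}\,\Delta(t_{ab},t_{cg}).\label{eq:demand}
\end{align}

A \emph{route} is a word $a_0a_1\cdots a_l$ in the labels, with $l\ge3$. Choose independent uniform vertices from $C_{a_0},\ldots,C_{a_l}$ and apply (\ref{eq:triangle}) along the resulting walk. The first and last pairs are independent, so
\begin{equation}\label{eq:route}
\Delta(t_{a_0a_1},t_{a_{l-1}a_l})\le\sum_{i=1}^{l-1}D_{a_{i-1}a_ia_{i+1}}.
\end{equation}
We sort the terms of (\ref{eq:demand}) by their pattern of labels and bound them with the routes in the table below. Distinct letters stand for distinct labels. The weight is per ordered tuple of letters, and the last column is the sum of the right side of (\ref{eq:route}) over these tuples. The pattern $aa,bc$ has total weight $2\rho$ and the pattern $ab,ac$ has total weight $4$; each is split between two routes.
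$$
\begin{array}{c|c|c|c}
\text{pattern}&\text{weight}&\text{route}&\text{sum of bounds}\\\hline
aa,\ aa&\rho^2&aaaa&2X_1\\
aa,\ bb&\rho^2&aabb&2X_2\\
aa,\ ab&4\rho&aaab&(k-1)X_1+X_2\\
aa,\ bc&\rho+2&aabc&(k-2)X_2+X_4\\
aa,\ bc&\rho-2&aabbc&3(k-2)X_2\\
ab,\ ab&2&abab&2X_3\\
ab,\ ac&2&baac&2(k-2)X_2\\
ab,\ ac&2&abac&(k-2)X_3+X_4\\
ab,\ cg&1&abcg&2(k-3)X_4
\end{array}
$$
The table is also valid for $k=2$, where $X_4=0$. Adding the rows with their weights, we find that (\ref{eq:demand}) is at most
$$\big(2\rho^2+4\rho(k-1)\big)X_1+2\rho NX_2+2kX_3+NX_4.$$
Subtract this from $N$ times (\ref{eq:capacity}). The terms in $X_2$ and $X_4$ cancel, and we obtain
\begin{equation}\label{eq:slack}
-k\omega^2N\,\Phi_\tau(H)\ge(\rho-2)(\rho^2X_1+X_3).
\end{equation}

Suppose first that $\chi$ equals $0$ or $1$ on each whole block, and that $\Phi_\tau(H)=0$. Then (\ref{eq:route}) is an equality for every route in the table, so $t$ changes value at most once along each route. Divide the labels into two classes according to the value of $t_{aa}$.

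The route $aabb$ shows that $t_{ab}=t_{aa}$ when $a$ and $b$ are in the same class. If one class is empty, then $H$ is $0$ or $W_P$. Otherwise, take distinct $a,c$ in one class and $b$ in the other. The routes $aabc$ and $ccba$ show that $t_{ab}=t_{cb}$. So all blocks between the two classes have the same value. Hence $H$ or its complement consists of all pairs meeting the communities of one class. If that class contained two labels $b,c$, then for $a$ in the other class, $t$ would change twice along $baac$. So the class is a single label, and $H\in\mathcal M$.

Now let $H$ be arbitrary, and obtain $H_1$ by rounding each $t_{ab}$ to the nearer of $0$ and $1$. The routes $aaaa$ and $abab$ bound $\sum_{a,b}t_{ab}(1-t_{ab})$ by $X_1+X_3$. So (\ref{eq:slack}) gives $-\Phi_\tau(H)\ge c_1\iint|H-H_1|$ for some $c_1(k,\rho)>0$. This finishes the proof if $H_1\in\mathcal M$.

If not, then $\Phi_\tau(H_1)\le-c_2$ for some $c_2(k,\rho)>0$, because there are finitely many block patterns and their values do not depend on $n$. Also $|\Phi_\tau(H)-\Phi_\tau(H_1)|\le3\iint|H-H_1|$. Together these bounds give $-\Phi_\tau(H)\ge c_1c_2/(c_1+3)$. This suffices, since $\iint|H-H_0|\le1$ for every $H_0\in\mathcal M$.
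\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
(a) Let $\tau=2k/N$. Given a $2$-partition, let $H$ be a cluster with $h\le1/2$. Then
$$\Gamma=\frac{\Phi(H)}{2h(1-h)}=\frac{1-\tau}2+\frac{\Phi_\tau(H)}{2h(1-h)}.$$
Lemmas~\ref{lem:compare} and~\ref{lem:planted} give $\Phi_\tau(H)\le O(\eps)h$, so $\Gamma\le(1-\tau)/2+O(\eps)$. The partition into $M_1$ and its complement attains this value up to $O(\eps)$. This gives the formula for $T_2^*$.

Let the partition be $\delta$-optimal, and put $\eta=\delta+\eps$. We may assume that $\eta$ is small in terms of $k$ and $\rho$. Then $\Phi_\tau(H)\ge-O(\eta h)$. By the same two lemmas, there are a cluster $H'$ of $W_P$ and $H_0\in\mathcal M$ such that
$$\|f-f'\|^2+\iint|H'-H_0|=O(\eta h).$$
So the degree function $f_0$ of $H_0$ satisfies $\|f-f_0\|^2=O(\eta h)$. If $H_0=0$, then $\Phi_\tau(H)\le2\|f\|^2-h\le-h/2$, a contradiction. If $H_0=W_P$, then $h>1/2$, again a contradiction.

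After exchanging the two clusters if necessary, $f$ is therefore within $O(\sqrt\eta)$ of the degree function of some $W^a$. The mass of $W_G$ that meets $C_a$ and is missing from $H$ is at most $2\int_{C_a}(1-f)=O(\sqrt\eta)$. Also $h$ is within $O(\sqrt\eta)$ of the total mass of $W_G$ that meets $C_a$. So the edge cluster differs from $M_a$ in $O(m\sqrt\eta)$ edges.

(b) By (a) and (\ref{eq:mono}), $\Gamma\ge(\rho-2)/(2N)-\delta-O(\eps)$. On the other hand, $\sum_c\min\{h_c,1-h_c\}\le2\xi+O(\eps)$, so (\ref{eq:z}) gives $\Gamma\le(\rho-1)\xi+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:induced}]
In $W_P$, the ratio $\|f\|^2/h$ equals $\rho/\omega$ for each of the $k$ classes within communities. It equals $1/\omega$ for each of the $\binom k2$ other classes. This gives the score. The bound on $T_K^*$ follows from Lemma~\ref{lem:stars}, since $(K+1)/2\ge k$.

For the last claim, order the vertices by cycling through the communities, and let each edge be owned by its earlier endpoint. By Bernstein's inequality, with probability tending to one, the $i$th vertex owns $(1-i/n+o(1))d$ edges, uniformly in $i$. List the edges in the order of their owners. Every owner of an edge in the first half of the list owns at least $(2^{-1/2}-o(1))d$ edges.

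Cut the list into segments of the prescribed sizes, smallest first. At least $(K-1)/2$ segments lie in the first half. Each has order $m$ edges, and contains all the edges owned by each of its owners, with at most two exceptions. By (\ref{eq:score}), each of these segments contributes at least $2^{-3/2}-o(1)>1/3$. The other contributions are nonnegative. So the score exceeds $(K-1)/6$, which exceeds $k$ for $k\ge12$.
\end{proof}

\subsection{The number of recovered communities}

In this subsection, terms $O(\eps)$ and $o(1)$ tend to zero as $n\to\infty$ with $k$, $K$ and $\rho$ fixed. All other implied constants depend only on $\rho$. We apply Lemma~\ref{lem:starlike} to $W_G$ with $\kappa=\lambda+\|W_G-W_P\|$. For large $n$ we have $\kappa=O(1/k)$, so $\kappa\le\kappa_0$ when $k_0$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
\emph{Step 1: a construction.} For $j\le r$, let $E_j$ consist of the edges that meet $C_j$ and none of $C_1,\ldots,C_{j-1}$. In $W_P$, its degree function is $(\rho+k-j)/\omega$ on $C_j$ and $1/\omega$ on the $k-j$ later communities. Its mass is $2/k+O(k^{-2})$, so its gain is
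$$\frac{(\rho+k-j)^2+k-j}{\omega(\rho+2k-2j)}-\frac12-\frac1k+O(k^{-2})=\frac{\rho-2j}{4k}+O(k^{-2}).$$
The remaining edges form a cluster whose degree function is $1-r/\omega$ on $k-r$ communities and zero elsewhere. Its gain is
$$1-\frac r\omega-\frac12\Big(1+\Big(1-\frac rk\Big)\Big(1-\frac r\omega\Big)\Big)=O(k^{-2}).$$
By (\ref{eq:mono}),
\begin{equation}\label{eq:construct}
\Gamma_K^*\ge\frac1{4k}\sum_{j=1}^r(\rho-2j)-O(k^{-2})-o(1).
\end{equation}

\emph{Step 2: one star-like cluster.} Now take any $K$-partition. For a star-like cluster, put $\beta=\max_a\mu(S\cap C_a)$, so that $\beta\le\min\{\alpha,1/k\}$. Let $U=W_G-1$. By (\ref{eq:Pi}),
$$\ip{\one_S}{U\one_S}\le(\rho-1)\alpha\beta+O(\eps)\alpha,\qquad\|U\one_S\|^2\le2\lambda(\rho-1)\alpha^2+O(\eps)\alpha.$$
Insert these in Lemma~\ref{lem:hub} and divide by $2h=4\alpha(1+O(1/k))$. This gives
\begin{equation}\label{eq:onestar}
\gamma(H)\le\frac{(\rho-1)\beta-\alpha}4+O(\alpha/k)-\frac{1-O(1/k)}{2\alpha}\int_Sf(1-f)+o(1).
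\end{equation}
The star-like clusters with $\alpha\le\sqrt\eps$ thus have total gain at most $o(1)$, and total mass $o(1)$. Number the other star-like clusters $H_1,\ldots,H_s$ so that $\alpha_1\ge\cdots\ge\alpha_s>\sqrt\eps$. Since $h_*<1/2$, we have $s\le K-1$. Put $\alpha_j=\beta_j=0$ for $j>s$.

\emph{Step 3: competition between hubs.} Let $S_*=S_1\cup\cdots\cup S_s$, so $\mu(S_*)=O(1/k)$. For $x\in S_i$, put
$$t_i(x)=\int_{S_*\setminus S_i}(W_G-H_i)(x,y)\,dy.$$
Then $t_i\le1-f_i<1/2$, so $f_i(1-f_i)\ge t_i-t_i^2$ on $S_i$. Since $W_P\le\rho$,
$$t_i\le W_G\one_{S_*}\le\rho\,\mu(S_*)+|(W_G-W_P)\one_{S_*}|,$$
and the last function has norm $O(\eps)$. With $L_{ij}=(W_G-H_i)(S_i,S_j)$, it follows that
$$\int_{S_i}f_i(1-f_i)\ge(1-O(1/k))\sum_{j\ne i}L_{ij}-O(\eps).$$
Because $H_i+H_j\le W_G$,
$$L_{ij}+L_{ji}\ge W_G(S_i,S_j)\ge(1-\lambda)\alpha_i\alpha_j-O(\eps).$$
For $i<j$ we have $\alpha_i\ge\alpha_j>\sqrt\eps$, and so $L_{ij}/\alpha_i+L_{ji}/\alpha_j\ge(1-\lambda)\alpha_j-o(1)$. Summing over pairs,
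$$\sum_{i\le s}\frac1{\alpha_i}\int_{S_i}f_i(1-f_i)\ge(1-O(1/k))\sum_{j\le s}(j-1)\alpha_j-o(1).$$
With (\ref{eq:onestar}), this yields
\begin{equation}\label{eq:allstars}
\Gamma_*\le\frac14\sum_{j\le s}\Big[(\rho-1)\beta_j-(2j-1)\alpha_j+O(j\alpha_j/k)\Big]+o(1).
\end{equation}

\emph{Step 4: conclusion.} If $r<j\le s$, then $j\ge\lfloor\rho/2\rfloor+1$, so $2j-\rho\ge cj$ for some $c=c(\rho)>0$. Since $\beta_j\le\alpha_j$, the $j$th bracket in (\ref{eq:allstars}) is then at most $-c\alpha_j/2$, provided $k_0$ is large. If $j\le r$, the bracket is at most $(\rho-2j)\beta_j-(\alpha_j-\beta_j)+O(k^{-2})$. By Lemma~\ref{lem:starlike}(c),
\begin{align*}
\Gamma\le{}&\frac1{4k}\sum_{j=1}^r(\rho-2j)+O(k^{-2})+o(1)\\
&-\frac14\sum_{j=1}^r\Big[(\rho-2j)\Big(\frac1k-\beta_j\Big)+(\alpha_j-\beta_j)\Big]-\frac c8\sum_{j>r}\alpha_j-\frac{c_0}2\,y.
\end{align*}
Every term on the second line is nonpositive. Together with (\ref{eq:construct}), this proves the formula for $T_K^*$, since $\sum_{j\le r}(\rho-2j)=r(\rho-r-1)$.

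Suppose now that the partition is $\delta$-optimal with $\delta\le k^{-3/2}$, and put $\eta=\delta+k^{-2}$. As $\rho$ is not an even integer, $\rho-2j>0$ for $j\le r$. So for large $n$,
$$\sum_{j=1}^r\Big[\Big(\frac1k-\beta_j\Big)+(\alpha_j-\beta_j)\Big]+\sum_{j>r}\alpha_j+y=O(\eta).$$
For large $k_0$ this forces $\beta_j>1/(2k)$ for $j\le r$. Thus $s\ge r$, and each of $S_1,\ldots,S_r$ satisfies $\mu(S_j\triangle C_{a_j})=O(\eta)$ for some index $a_j$. These indices are distinct because the hubs are disjoint.

By Lemma~\ref{lem:starlike}(a), $H_j$ differs from the part of $W_G$ that meets $S_j$ by mass at most $2\ell_j+e_j=O(k^{-2})$. Hence $|E_j\triangle M_{a_j}|=O(\eta m)$. All the other small clusters have total mass $O(\eta)$. Finally $y+h_*<1$, so exactly one cluster is not small, and we number it $E_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $R_1,\ldots,R_K$ be as in (\ref{eq:R}), and put
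$$V=\sum_{j\ge2}(R_j-\tfrac12)^2,\qquad Y=\sum_{j\ge2}(R_j-\tfrac12)_+.$$
By (\ref{eq:R}) and (\ref{eq:dictionary}), $\sum_{j\ge2}(R_j-\frac12)=\Gamma+o(1)$. Hence
$$\sum_jR_j^2=\frac{K+3}4+\Gamma+V+o(1).$$
A least-squares partition maximizes the left side. Comparing it with a partition of largest score, we see that it satisfies
\begin{equation}\label{eq:ls}
\Gamma+V\ge\Gamma_K^*-o(1)\ge-o(1).
\end{equation}
It is therefore enough to show that $V=O(k^{-2})$ for this partition.

We have $\sum_{j\ge2}|R_j-\frac12|=2Y-\Gamma+o(1)$, and each term is at most $\frac12+o(1)$. So
\begin{equation}\label{eq:V}
V\le Y-\Gamma/2+o(1),\qquad V\le(2Y-\Gamma)^2+o(1).
\end{equation}

Next we bound $Y$. By (\ref{eq:good}), $BB^T/d$ is within $O(\eps)$ of $I+J/n+\lambda\Pi$ in norm. Its inverse is therefore at least $(1-O(\eps))I-J/(2n)-\lambda\Pi$ in the semidefinite order. Since $B^T(BB^T)^{-1}B\preceq I$ and $\|B\|^2=O(d)$,
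$$\frac{A(L(G))}{2d}\preceq\frac{B^TB}{2d}\preceq\Big(\frac12+O(\eps)\Big)I+\frac{B^TJB}{4nd}+\frac{\lambda B^T\Pi B}{2d}.$$
Multiply by $\hat Q^T$ on the left and by $\hat Q$ on the right. The second term has rank one. The third is positive semidefinite with trace $\sum_cz_c+o(1)$, where $z_c$ is as in (\ref{eq:z}). Weyl's inequalities give $Y\le\sum_cz_c+o(1)$.

By (\ref{eq:ls}) and the first bound in (\ref{eq:V}),
\begin{equation}\label{eq:half}
-o(1)\le\Gamma/2+Y\le\sum_c\big(\gamma(H_c)/2+z_c\big)+o(1).
\end{equation}
We bound the last sum with (\ref{eq:z}). The star-like clusters contribute at most $O(h_*)+o(1)=O(1/k)$. A cluster that is not small contributes at most $2\lambda+o(1)$. Every other cluster has $\gamma(H_c)<-c_0h_c-2\lambda$, so it contributes at most $-c_0h_c/2$. It follows that $y=O(1/k)$.

Then (\ref{eq:z}) gives $Y\le(\rho-1)(y+h_*)+\lambda+o(1)=O(1/k)$. We have $\Gamma\le Y+o(1)$ by the definition of $Y$, and $\Gamma\ge-2Y-o(1)$ by (\ref{eq:half}). The second bound in (\ref{eq:V}) now gives $V=O(k^{-2})$ for large $n$.
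\end{proof}

\end{document}
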